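# Approximation Algorithm for Max-Bisection Problem Attaining the Max-Cut Curve on Light Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a semidefinite programming algorithm for Max-Bisection on instances whose optimum is a small fraction $B$ of the total edge weight. There is an absolute constant $c_0>1/2$, which we do not compute, such that for $B\le c_0$ the algorithm comes arbitrarily close to the O'Donnell–Wu curve of Max-Cut. Under the Unique Games Conjecture, the two problems therefore have the same approximation curve on $(1/2,c_0]$. We also prove an explicit guarantee which, for $1/2<B\le 0.67$, exceeds both that of a random bisection and the ratio 0.8776 of Austrin, Benabbas and Georgiou.

*Key words:* Max-Bisection problem, Approximation curve, Semidefinite programming, Randomized rounding.

## 1. Introduction

Let $G=(V,E)$ be a graph on an even number $n$ of vertices, with nonnegative edge weights $w_{ij}$ of total $W>0$. The Max-Cut problem asks for a set $U\subset V$ for which the edges leaving $U$ have the largest weight. The Max-Bisection (MB) problem adds the requirement $|U|=n/2$. We write $w^*$ for the optimum of MB and $B=w^*/W$. A random bisection shows that $B\ge1/2$. Both problems are NP-hard, and an algorithm is said to have ratio $R$ on a class of instances if its expected value there is at least $R$ times the optimum.

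For Max-Cut, Goemans and Williamson [7] obtained the ratio 0.87856. On light instances, where the optimum is a small fraction of $W$, better ratios follow from the outward rotations of Zwick [17] and the RPR² rounding of Feige and Langberg [5]; see also [3, 9]. O'Donnell and Wu [10] found the curve $S(c)$ with the following property. If some cut has weight at least $cW$, a cut of weight almost $S(c)W$ can be found in polynomial time, and doing better is NP-hard under the Unique Games Conjecture (UGC). A proof of the UGC has been announced in [11]. We keep it as a stated hypothesis and use it only for hardness.

For MB, the ratios 0.651, 0.699, 0.7016 and 0.7028 were obtained in [6], [16], [8] and [5]. Xu and Han [14] proved a ratio $R(A)$ that depends on the quotient $A$ of the semidefinite programming (SDP) value by $W$, and Xu, Du and Xu [15] gave an RPR² version. Raghavendra and Tan [13] reached 0.85 with the Lasserre hierarchy, and Austrin, Benabbas and Georgiou [1] reached 0.8776. The latter authors asked whether MB is as easy to approximate as Max-Cut. Brakensiek, Huang, Potechin and Zwick [2] showed that the uncorrelated SDP solutions used in [1] cannot always be rounded with ratio 0.87853. Their examples have SDP value about $0.845W$.

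We show that on sufficiently light instances the same SDP solutions can be rounded with no loss relative to Max-Cut.

* There is $c_0>1/2$ such that our algorithm for MB attains $S(c)$, up to an arbitrarily small error, for every $c\in(1/2,c_0]$. This is optimal under the UGC (Theorem 4.6).
* For $1/2<B\le0.67$ we obtain an explicit ratio larger than both $1/(2B)$ and 0.8776 (Theorem 3.3). At $A=0.6$ it is 0.8986, compared with 0.8425 in [14].

Our argument for the first result gives no numerical value of $c_0$, and we do not improve the ratio 0.8776 over all instances. As in [1, 13], the degree of the polynomial running time depends on the accuracy.

We take the SDP solutions from [1, 13] and the rounding functions for Max-Cut from [5, 10, 17]. The device of enlarging large positive and negative biases by compensating amounts is due to [1]. Comparing a random sign with a Gaussian goes back to Eaton [4]; see also Pinelis [12]. Our contribution is the construction and analysis of bias-dependent rounding functions that keep the balance and, for $c\le c_0$, lose nothing against the optimal function for Max-Cut.

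## 2. SDP Relaxation of MB

The SDP relaxation replaces the signs $x_i$ in
$$w^*=\max\Big\{\tfrac12\sum_{i<j}w_{ij}(1-x_ix_j):\ x\in\{-1,1\}^n,\ \sum_i x_i=0\Big\}$$
by unit vectors $v_i$. If $AW$ is the value of the relaxation in [14], then $1/2\le B\le A\le1$. Given one more unit vector $v_0$, put
$$\mu_i=v_0\cdot v_i,\qquad \sigma_i=\sqrt{1-\mu_i^2},\qquad \rho_{ij}=v_i\cdot v_j,\qquad \bar v_i=(v_i-\mu_iv_0)/\sigma_i .$$
If $\sigma_i=0$, let $\bar v_i$ be a new unit vector orthogonal to all the others. We call $\mu_i$ the bias of vertex $i$. A triple $(\mu_1,\mu_2,\rho)$ is *admissible* if
$$|\mu_1+\mu_2|\le1+\rho,\qquad |\mu_1-\mu_2|\le1-\rho. \tag{2.1}$$

The next result builds on [13] and is Lemma 3.1 in the arXiv version of [1]. Instances of bounded size are solved by enumeration.

**Lemma 2.1.** *For fixed $\gamma\in(0,1)$ and large $n$, one can find in polynomial time unit vectors $v_0,\dots,v_n$ such that every $(\mu_i,\mu_j,\rho_{ij})$ is admissible and*
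$$\tfrac12\sum_{i<j}w_{ij}(1-\rho_{ij})\ge(B-\gamma)W,\qquad \sum_i\mu_i=0,\qquad \sum_{i,j}|\bar v_i\cdot\bar v_j|\le\gamma n^2 .$$

**SDP-Algorithm**

Step 1. **SDP Solving:** Compute the vectors of Lemma 2.1.

Step 2. **Choice of Functions:** From $\mu_1,\dots,\mu_n$, choose functions $f_i:\mathbb R\to[-1,1]$ by one of the rules below.

Step 3. **Randomized Rounding:** Draw a standard Gaussian vector $\mathbf g$. Given $\mathbf g$, draw independent signs $x_i$ with means $f_i(\bar v_i\cdot\mathbf g)$.

Step 4. **Vertex Swapping:** Move the $|\sum_ix_i|/2$ vertices of least weighted degree in the larger side to the smaller side.

Norms, inner products and means of functions refer to the standard Gaussian measure, whose density is $\varphi$. The letters $g,Z$ denote standard normal variables. Let $H_k$ be the orthonormal Hermite polynomials and $\hat f(k)=\langle f,H_k\rangle$.

For an admissible triple, let $g_1,g_2$ be jointly Gaussian standard normal variables with correlation
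$$\tilde\rho=(\rho-\mu_1\mu_2)/(\sigma_1\sigma_2).$$
If $\sigma_1\sigma_2=0$, then $\rho=\mu_1\mu_2$ and we set $\tilde\rho=0$. Recall that
$$E[f_1(g_1)f_2(g_2)]=\sum_{k\ge0}\hat f_1(k)\hat f_2(k)\tilde\rho^{\,k}. \tag{2.2}$$

For $u,v\in[0,1]$, a rule for Step 2 is a *$(u,v)$-rule* if $\sum_i\mu_i=0$ implies $\sum_iEf_i=0$, and
$$\tfrac12\big(1-E[f_i(g_1)f_j(g_2)]\big)\ge u+v\,\frac{1-\rho}2$$
whenever $(\mu_i,\mu_j,\rho)$ is admissible.

We say that the algorithm *attains* $(c,s)$ if, for every fixed $\eta>0$, it can be run in polynomial time so that the expected weight of its bisection is

* at least $(s-\eta)W$ whenever $B\ge c$, and
* at least $(s/c-\eta)w^*$ whenever $B\le c$, and so whenever $A\le c$.

**Lemma 2.2.** *With a $(u,v)$-rule, the SDP-Algorithm attains $(c,u+vc)$ for every $c\in[1/2,1]$.*

*Proof.* The cut in Step 3 has expected weight at least $(u+vB-\gamma)W$. By (2.2), $\operatorname{Cov}(x_i,x_j)\le|\bar v_i\cdot\bar v_j|$. Since $\sum_ix_i$ has mean zero, $E|\sum_ix_i|\le n\sqrt\gamma$. The vertices moved in Step 4 have total degree at most $2W|\sum_ix_i|/n$. So the output has expected weight at least $(u+vB-3\sqrt\gamma)W$. If $B\le c$, then $u+vB\ge(B/c)(u+vc)$. As $W\le2w^*$, it suffices to take $6\sqrt\gamma\le\eta$. ∎

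For fixed $c$ and $\eta$, each rule below can be stored as a finite table of step functions, with an arbitrarily small error in the preceding proof. Indeed, the analysis of Lemma 3.1 uses only two Hermite coefficients and the norm of $f_i$, and the other rules are piecewise uniformly continuous in their parameters as maps into $L^2$. One need not know $A$ or $B$: our curves are continuous, so one may try a fine grid of values of $c$ and keep the best bisection.

## 3. Analysis of the SDP-Algorithm: Explicit Ratios

For $T>0$ let $r_T(x)=\max(-1,\min(1,x/T))$. Integration by parts gives
$$a_T:=\hat r_T(1)=\frac{\Pr[|Z|\le T]}T,\qquad \|r_T\|^2=\frac{\Pr[|Z|\le T]-2T\varphi(T)}{T^2}+\Pr[|Z|>T]. \tag{3.1}$$

**Lemma 3.1.** *For every $T>0$ there is a $\big((1-\|r_T\|^2)/2,\ a_T^2\big)$-rule.*

*Proof.* Let $X=\mu+\sigma g$ with $\sigma=\sqrt{1-\mu^2}$, and let $\Psi_\lambda(x)=(|x|-\lambda)_+^2$ for $\lambda>0$. For $0\le\mu<1$,
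$$\frac{d}{d\mu}E\Psi_\lambda(X)=E\Psi_\lambda'(X)-\mu E\Psi''_\lambda(X)=2\int_0^\mu\big(\Pr[|y+\sigma g|>\lambda]-\Pr[|X|>\lambda]\big)dy\le0 .$$
By symmetry, $E\Psi_\lambda(X)\le E\Psi_\lambda(Z)$ for all $\mu\in[-1,1]$. Lagrange duality gives
$$\max\{E[f(g)X]:|f|\le1,\ \|f\|\le\|r_T\|\}=\inf_{\lambda>0}\Big(\frac{\lambda\|r_T\|^2}2+\frac{1-E\Psi_\lambda(X)}{2\lambda}\Big).$$
So this maximum is smallest at $\mu=0$, where it is at least $a_T$.

The set of pairs $(\hat f(0),\hat f(1))$ of the feasible $f$ is compact, convex and symmetric about the origin. We have shown that its support function is at least $a_T$ in every direction, so it contains the disc of radius $a_T$. Choose a feasible $f_i$ with $\hat f_i(0)=a_T\mu_i$ and $\hat f_i(1)=a_T\sigma_i$. The means sum to zero. By (2.2) and Cauchy–Schwarz,
$$E[f_i(g_1)f_j(g_2)]\le a_T^2\rho+\|r_T\|^2-a_T^2. \qquad ∎$$

The second rule combines an outward rotation with a threshold and a damping factor, both depending on the bias.

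**Lemma 3.2.** *There is a $(1/2-1.192/\pi,\ 2.192/\pi)$-rule.*

*Proof.* Let
$$Q(t)=e^{t^2/2}\int_0^te^{-x^2/2}dx=\sum_{j\ge0}\frac{t^{2j+1}}{(2j+1)!!},\qquad Q(\sqrt z)^2=\sum_{j\ge1}q_j\frac{z^j}{j!}.$$
From $Q'=1+tQ$ we get $q_{j+1}=q_j+j!/(2j+1)!!$. Thus $q_1=1$, $q_2=4/3$, and $q_j\ge22/15$ for $j\ge3$. In particular $1+Q(t)^2\ge e^{t^2}$.

For $|\mu|<1$ write $\mu=\tanh y$, define $t$ by $Q(t)=\sinh y=\mu/\sigma$, and put
$$f_\mu(x)=\sigma e^{t^2/2}\,E\operatorname{sgn}\big(t+\sqrt{0.9}\,x+\sqrt{0.1}\,Z\big).$$
Since $\sigma^{-2}=1+Q(t)^2$, we have $|f_\mu|\le1$. Also $Ef_\mu=\sqrt{2/\pi}\,\mu$. For $\mu=\pm1$ let $f_\mu$ be the constant $\sqrt{2/\pi}\,\mu$. We use $f_i=f_{\mu_i}$, and must prove
$$\tfrac\pi2E[f_{\mu_1}(g_1)f_{\mu_2}(g_2)]\le\rho+0.096(1+\rho). \tag{3.2}$$

This is clear if $\sigma_1\sigma_2=0$. Otherwise, recall that the derivative of a bivariate normal orthant probability in the correlation is the density at the corner. Hence the left side of (3.2) equals $\mu_1\mu_2+\sigma_1\sigma_2L$, where
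$$L=\int_0^{0.9\tilde\rho}\exp\Big(\frac{x(t_1+t_2)^2}{4(1+x)}-\frac{x(t_1-t_2)^2}{4(1-x)}\Big)\frac{dx}{\sqrt{1-x^2}} .$$
Put $D=|y_1+y_2|$. Then $1+\rho=\sigma_1\sigma_2(\cosh D+\tilde\rho)$ and $|\mu_1+\mu_2|=\sigma_1\sigma_2\sinh D$. So (2.1) gives $\tilde\rho\ge-e^{-D}$, and (3.2) becomes
$$L\le1.096\,\tilde\rho+0.096\cosh D. \tag{3.3}$$

*Case 1: $\tilde\rho\ge0$.* Let $z=\max(t_1t_2,0)$. Then $\cosh D\ge1+2Q(\sqrt z)^2$. For $z>0$ this follows from $\cosh D\ge1+2Q(t_1)Q(t_2)$ and Cauchy–Schwarz on the series of $Q$.

The integrand of $L$ is at most $e^{zx/(1+x)}/\sqrt{1-x^2}$, which increases in $x$. The resulting upper bound for $L$ is convex in $\tilde\rho$ and vanishes at $0$. It is therefore enough to treat $\tilde\rho=1$, for which we show
$$\sum_{j\ge0}I_j\frac{z^j}{j!}\le1.192+0.192\,Q(\sqrt z)^2,\qquad I_j=\int_0^{0.9}\Big(\frac x{1+x}\Big)^j\frac{dx}{\sqrt{1-x^2}}. \tag{3.4}$$
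With $b=19^{-1/2}$, the substitution $x=(1-s^2)/(1+s^2)$ gives
$$I_0=\arcsin0.9<1.12,\qquad I_1=I_0-1+b<0.35,\qquad I_2=I_0-\tfrac32(1-b)+\tfrac16(1-b^3)<0.129 .$$
Also $I_j\le I_2/2<0.065$ for $j\ge3$. So the right side of (3.4) minus the left side is at least
$$0.072-0.158z+0.063z^2+0.036z^3\ \ge\ 0.072-0.17825z+0.117z^2>0 .$$
Here we used $z(z-3/4)^2\ge0$, and the last quadratic has negative discriminant.

*Case 2: $\tilde\rho=-s<0$.* For $t\ge0$ we have $Q\le te^{t^2/2}$, so $(1-t^2)Q\le t$, and so $1+Q^2\le(1+tQ)^2$. Thus $t$ is an odd function of $y$ with $0\le dt/dy\le1$, and $|t_1+t_2|\le D$. Using $e^{-x}\ge1-x$,
$$-L\ge\arcsin(0.9s)-\frac{D^2}4J,$$
where
$$J=\int_0^{0.9s}\frac{x\,dx}{(1-x)\sqrt{1-x^2}}=\sqrt{\frac{1+0.9s}{1-0.9s}}-1-\arcsin(0.9s).$$
As $\cosh D\ge1+D^2/2$, (3.3) follows from
$$\arcsin(0.9s)-1.096s+0.096\ \ge\ \tfrac14D^2(J-0.192). \tag{3.5}$$
The left side is convex in $s$. Its minimum is $0.096+\arctan w-w>0.0083$, where $w=\sqrt{(1.096/0.9)^2-1}=0.69496\ldots$

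If $s\le8/15$, then $J<0.187$. If $s=1$, then $D=0$. In both cases (3.5) holds.

For $8/15<s<1$ put $\xi=s/(1-s)>8/7$. Then
$$D^2\le\ln^2s\le\frac{(1-s)^2}s=\frac1{\xi(1+\xi)},\qquad \frac{dJ}{d\xi}=\frac{0.81\,s(1-s)^2}{(1-0.9s)^{3/2}(1+0.9s)^{1/2}} .$$
The logarithmic derivative of the last expression in $s$ is
$$\Big(\frac1s-\frac{0.45}{1+0.9s}\Big)-\Big(\frac2{1-s}-\frac{1.35}{1-0.9s}\Big).$$
The first bracket decreases and the second increases. At $s=8/15$ they are below 1.58 and above 1.68 respectively. So $dJ/d\xi$ is at most its value at $s=8/15$, which is below 0.21. Hence
$$J-0.192\le0.21\xi-0.24\le0.033\,\xi(1+\xi),$$
where the last step holds because $0.177^2<4\cdot0.033\cdot0.24$. The right side of (3.5) is thus at most 0.00825. ∎

For $1/2<c\le1$, define $T_c$ by $\Pr[|Z|\le T_c]=1/(2c)$, and let
$$F(c)=\max\Big\{\frac1{4c}+\frac{\varphi(T_c)}{T_c},\ \ \frac12+\frac{2.192c-1.192}\pi\Big\}.$$

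**Theorem 3.3.** *The SDP-Algorithm attains $(c,F(c))$ for every $c\in(1/2,1]$. For $1/2<c\le0.67$ we have $F(c)>\max\{1/2,\ 0.87769\,c\}$.*

*Proof.* Apply Lemma 2.2 to Lemma 3.1 with $T=T_c$, using (3.1), and to Lemma 3.2. The first term of $F$ exceeds $1/2$ because $\varphi(T)/T>\Pr[Z>T]$. The second term divided by $c$ decreases in $c$ and exceeds 0.87769 at $c=0.67$. ∎

Table 1: Performance ratios on instances with a given value of $A$.

| $A$ | $R(A)$ of [14] | ratio of [1] | $F(A)/A$ |
|---|---|---|---|
| 0.52 | 0.9616 | 0.8776 | 0.9680 |
| 0.54 | 0.9266 | 0.8776 | 0.9412 |
| 0.56 | 0.8951 | 0.8776 | 0.9179 |
| 0.58 | 0.8671 | 0.8776 | 0.9056 |
| 0.60 | 0.8425 | 0.8776 | 0.8986 |
| 0.62 | 0.8211 | 0.8776 | 0.8922 |
| 0.64 | 0.8025 | 0.8776 | 0.8861 |
| 0.66 | 0.7864 | 0.8776 | 0.8804 |

## 4. Analysis of the SDP-Algorithm: the Optimal Curve

Let $\mathcal R$ be the set of odd nondecreasing functions $\mathbb R\to[-1,1]$, and put $K_f(\rho)=\sum_k\hat f(k)^2\rho^k$. The curve of O'Donnell and Wu is
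$$S(c)=\inf_P\ \sup_{r\in\mathcal R}\ \tfrac12\big(1-E_{\rho\sim P}K_r(\rho)\big).$$
Here $P$ ranges over the distributions with mean $1-2c$ that are supported on $1$ and one point of $[-1,0]$. We use the following result of [10].

> **(OW)** Under the UGC, for every $c\in(1/2,1)$ and $\eta>0$, it is NP-hard to distinguish graphs with a cut of weight at least $(c-\eta)W$ from graphs in which all cuts have weight at most $(S(c)+\eta)W$.

The plan is to apply an optimal $r$ to $\mu_i+\sigma_ig_i$. Compared with a standard normal input, this gains on pairs with $\rho\ge-3/4$, and loses much less on the other pairs. We then spend part of the gain on enlarging the linear part of the function, which repairs the loss.

Let $\varepsilon=2c-1\in(0,1/6]$. For $r\in\mathcal R$ write $r(x)=ax+h(x)$ with $a=\hat r(1)$, and put $N=\|h\|^2$. If $r\ne0$, then $N>0$, and we define
$$\beta=\min_{0\le\tau\le1}\frac{N+K_h(\tau)}{N(1+\tau)},\qquad \ell(\rho)=N\big(1-\beta(1-\rho)\big). \tag{4.1}$$
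For $r=0$ put $\ell=0$.

Only odd degrees $k\ge3$ occur in $h$. Hence $1/2\le\beta\le3/4$ (try $\tau=1/2$), and $K_h\le\ell$ on $[-1,1]$. The minimizer in (4.1) lies in $[1/3,1]$, and it is unique because $K_h$ is strictly convex on $[0,1]$.

For $\tau\in[1/3,1]$ let $P_\tau$ put mass $q=(1+\varepsilon)/(1+\tau)$ on $-\tau$ and mass $p=1-q$ on $1$. Its mean is $-\varepsilon$. Put $V_\tau(r)=qK_r(\tau)-pK_r(1)$. Then
$$\ell(-\varepsilon)=\max_\tau\big(pN-qK_h(\tau)\big),\qquad \Gamma(r):=\min_\tau V_\tau(r)=a^2\varepsilon-\ell(-\varepsilon). \tag{4.2}$$

The next lemma is a form of the minimax theorem of [10]. We include the short concavity argument.

**Lemma 4.1.** *$\Gamma$ has a positive maximum on $\mathcal R$, and $S(c)=(1+\max\Gamma)/2$.*

*Proof.* The set $\mathcal R$ is compact in $L^2$ by Helly's theorem, and $\Gamma$ is continuous. Moreover
$$\Gamma(r_T)\ge a_T^2\varepsilon-\|r_T-x/T\|^2, \tag{4.3}$$
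which is positive for large $T$. The inequality $K_r(\rho)\le a^2\rho+\ell(\rho)$ gives $S(c)\ge(1+\max\Gamma)/2$.

Let $r$ maximize $\Gamma$, and let $\tau_0$ be the unique minimizer of $V_\tau(r)$. Suppose that $V_{\tau_0}(\tilde r)>V_{\tau_0}(r)$ for some $\tilde r\in\mathcal R$. Put
$$r^{(s)}=\operatorname{sgn}(x)\sqrt{(1-s)r^2+s\tilde r^2}\in\mathcal R .$$
For odd $f$ and $\tau\ge0$, $K_f(\tau)$ is the integral of $f(x)f(y)$ against a nonnegative measure on $(0,\infty)^2$. So Cauchy–Schwarz gives $V_\tau(r^{(s)})\ge(1-s)V_\tau(r)+sV_\tau(\tilde r)$ for all $\tau$. By continuity and the uniqueness of $\tau_0$, $\Gamma(r^{(s)})>\Gamma(r)$ for small $s>0$, a contradiction. Thus $P_{\tau_0}$ gives the reverse inequality. ∎

From now on $r=ax+h$ is a maximizer of $\Gamma$. Asymptotic notation refers to $\varepsilon\to0$ and is uniform in all other parameters. The letter $C$ denotes absolute positive constants.

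By (4.3) with $T=\varepsilon^{-1/4}$, we have $\Gamma(r)\ge\varepsilon^{3/2}/2$ for small $\varepsilon$. Since $\ell(-\varepsilon)\ge N/8$, it follows that $a^2\ge\varepsilon^{1/2}/2$ and $N\le8\varepsilon$. As $N\ge E(a|Z|-1)_+^2$, we get $a\to0$. Define $T$ by $a_T=a$. Then
$$T\to\infty,\qquad a\sim1/T,\qquad \varepsilon=O(T^{-4}).$$

**Lemma 4.2.** *The following hold.*

(a) *$N\sim4\varphi(T)/T^5$, $\ E[h(Z)^2;\,|Z|\ge T]\sim N$, and $E[h(Z)^2Z^8]=O(T^8N)$.*

(b) *$\beta\to1/2$.*

(c) *$K_h(\rho)\le-N/5$ if $1+\rho\le T^{-2}$ and $\varepsilon$ is small.*

(d) *$E(h(Z_1)h(Z_2))_+=o(N)$ if $(Z_1,Z_2)$ is a standard Gaussian pair with correlation $\rho\le0$.*

*Proof.* Let $e(x)=x/T-r_T(x)$, which is supported on $|x|\ge T$, and let $\pi_T=\Pr[|Z|>T]$. The Gaussian tail estimates give
$$\|e\|^2\sim\frac{4\varphi(T)}{T^5},\qquad \hat e(1)=\frac{\pi_T}T=o(\|e\|),\qquad \sum_kk\,\hat e(k)^2=\|e'\|^2=\frac{\pi_T}{T^2}\sim\frac{T^2}2\|e\|^2. \tag{4.4}$$
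Gaussian hypercontractivity and Hölder's inequality give $K_e(1/2)\le\|e\|_{3/2}^2\le\pi_T^{1/3}\|e\|^2$. Since $\pi_T\le\exp(-T^2/2)$,
$$\sum_{k<T^2/8}\hat e(k)^2\le2^{T^2/8}K_e(1/2)\le\exp(-T^2/13)\,\|e\|^2. \tag{4.5}$$
By (4.4), (4.5) and Markov's inequality, the degrees in $[T^2/8,2T^2]$ carry at least half of $\|e\|^2$.

We first prove
$$\|h+e\|=o(\|e\|). \tag{4.6}$$
Write $r_T=ax+h_*$, so that $h_*=-e+\hat e(1)x$. Let $\tau$ be the minimizer in (4.1) for $h_*$. The left derivative of the quotient is nonpositive there, so $K'_{h_*}(\tau)\le\|h_*\|^2\le\|e\|^2$. The degrees in $[T^2/8,2T^2]$ then give $\tau^{2T^2}\le16/T^2$. Hence $T^2(1-\tau)\to\infty$.

For this $\tau$ put $\omega_k=p-q\tau^k=q(\tau-\tau^k)-\varepsilon$. These numbers increase in $k$. They satisfy $T^2\omega_3\to\infty$, and $\omega_k\ge1/5$ for $k\ge T^2/8$.

Let $d=r-r_T=h-h_*$. Since $r_T=\operatorname{sgn}e$ where $e\neq0$, and $|r|\le1$, we have $\langle h_*,d\rangle=-\langle e,d\rangle\ge0$. By (4.2), the inequality $\Gamma(r)\ge\Gamma(r_T)$ implies $\sum_k\omega_k\hat h(k)^2\le\sum_k\omega_k\hat h_*(k)^2$. Expanding, we get
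$$\sum_{k\ge3}\omega_k\hat d(k)^2\le2q\sum_{k\ge3}\tau^k\hat h_*(k)\hat d(k).$$
Apply Cauchy–Schwarz and split the sum at $T^2/8$:
$$\omega_3\|d\|^2\le\sum_{k\ge3}\omega_k\hat d(k)^2\le4\sum_{k\ge3}\frac{\tau^{2k}\hat e(k)^2}{\omega_k}\le\frac{4\exp(-T^2/13)\|e\|^2}{\omega_3}+\frac{160K'_{h_*}(\tau)}{T^2}.$$
The right side is $O(\|e\|^2/T^2)$. As $T^2\omega_3\to\infty$, (4.6) follows. In particular $N\sim\|e\|^2$, and $K_h-K_e=o(N)$ uniformly on $[-1,1]$.

The first two claims of (a) are now immediate. For the third, split at $|Z|=2T$ and use $|h(x)|\le1+|x|$.

For (b), (4.5) gives $K_h(\tau)=o(N)$ for each fixed $\tau\in(0,1)$. Hence $\beta\le1/(1+\tau)+o(1)$.

For (c), Jensen's inequality and (4.4) give $K_e(\tau)\ge\tau^{T^2}\|e\|^2\ge\|e\|^2/4$ when $\tau\ge1-T^{-2}$.

For (d), we may replace $h$ by $e$. The product $e(Z_1)e(Z_2)$ is positive only if both $Z_i$ exceed $T$ or both are below $-T$. Since $\rho\le0$, this event has probability at most $\pi_T$ given either variable. Now use $2e(Z_1)e(Z_2)\le e(Z_1)^2+e(Z_2)^2$. ∎

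Fix a rational $\lambda\in[T^{-1/2},2T^{-1/2}]$, and call a bias *small* if $|\mu|\le\lambda$. For an admissible triple put
$$X_i=\mu_i+\sigma_ig_i,\qquad m(\mu)=\min(1,T^4\mu^4),\qquad M=m(\mu_1)+m(\mu_2),$$
$$\nu^2=\frac{(\mu_1+\mu_2)^2}{2(1+\rho)}+\frac{(\mu_1-\mu_2)^2}{2(1-\rho)}, \tag{4.7}$$
where $0/0=0$. By (2.1), $\nu^2\le\max(|\mu_1|,|\mu_2|)$. For small biases, $\mu^4\le16\,m(\mu)/T^2$.

**Lemma 4.3.** *Let $(\mu_1,\mu_2,\rho)$ be admissible with both biases small. There is a centered Gaussian triple $(Z_1,Z_2,Y)$ with $EZ_i^2=1$, $EZ_1Z_2=\rho$, $EYZ_i=\mu_i$ and $EY^2=\nu^2$, and a function $\Lambda\ge0$ of $Y$, such that*
$$E[h(X_1)h(X_2)]=E[h(Z_1)h(Z_2)\Lambda]$$
*and, for small $\varepsilon$,*
$$1-C(\nu^4+Y^4)\le\Lambda\le1+C\nu^4-C^{-1}\min(1,Y^4). \tag{4.8}$$

*Proof.* Choose unit vectors $b_1,b_2\in\mathbb R^2$ with $b_1\cdot b_2=\rho$, and $y$ in their span with $y\cdot b_i=\mu_i$. Then $|y|=\nu$. Let $Z_i$ and $Y$ be the inner products of $b_i$ and $y$ with a standard Gaussian vector.

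Let $\xi$ be an independent uniform sign. Since $h$ is odd, we may replace $(X_1,X_2)$ by $(\xi X_1,\xi X_2)$. This pair is distributed as the inner products of $b_1,b_2$ with $\xi y+\mathcal N(0,I-yy^{\mathsf T})$. Let $\Lambda$ be the density of that vector relative to the standard Gaussian measure. With $w=Y/(1-\nu^2)$ and $\Omega(w)=w^2/2-\ln\cosh w$, a direct calculation gives
$$\ln\Lambda=\Big(-\tfrac12\ln(1-\nu^2)-\frac{\nu^2}{2(1-\nu^2)}\Big)+\frac{\nu^2w^2}2-\Omega(w).$$
The bracket is $O(\nu^4)$, and $C^{-1}\min(w^2,w^4)\le\Omega(w)\le w^4/12$. Since $\nu\to0$, the lower bound implies $\nu^2w^2\le\Omega(w)+C\nu^4$. Hence
$$-C(\nu^4+Y^4)\le\ln\Lambda\le C\nu^4-\Omega(w)/2,$$
which gives (4.8). ∎

**Lemma 4.4.** *Let $(\mu_1,\mu_2,\rho)$ be admissible with both biases small, and let $\varepsilon$ be small.*

(a) *$Eh(X_i)^2\le N\big(1-C^{-1}m(\mu_i)\big)$.*

(b) *If $\rho\le0$, then $E[h(X_1)h(X_2)]\le o(N)$.*

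(c) *If $\rho\le0$, then $E[h(X_1)h(X_2)]\le\ell(\rho)+o(N)M$.*

*Proof.* (a) Apply Lemma 4.3 to $(\mu,\mu,1)$, where $\nu=|\mu|$ and $Y=\mu Z$. The expectation is at most
$$N(1+C\mu^4)-C^{-1}m(\mu)\,E[h(Z)^2;\,|Z|\ge T].$$
Now use Lemma 4.2(a) and $\mu^4\le16\,m(\mu)/T^2$.

(b) This follows from $0\le\Lambda\le2$ and Lemma 4.2(d).

(c) Put $\Pi=h(Z_1)h(Z_2)$ and $\mathcal E=E[h(X_1)h(X_2)]$. The variable $Y-\mu_iZ_i$ is independent of $Z_i$ and has variance at most $\nu^2$. So Lemma 4.2(a) gives $E[h(Z_i)^2Y^8]\le CN(T^8\mu_i^8+\nu^8)$. By (4.8), Cauchy–Schwarz and $2|\Pi|\le h(Z_1)^2+h(Z_2)^2$,
$$|\mathcal E-K_h(\rho)|\le C\sqrt{N\,E|\Pi|}\ \big(T^4\mu_1^4+T^4\mu_2^4+\nu^4\big). \tag{4.9}$$

Suppose that (c) fails. Then, for some fixed $\kappa>0$, there are admissible triples along a sequence $\varepsilon\to0$ with
$$\mathcal E>\ell(\rho)+\kappa NM. \tag{4.10}$$
By Lemma 4.2(b), $\ell(\rho)\ge\ell(-1)=-o(N)$. So part (b) forces $M\to0$, and eventually $M=T^4(\mu_1^4+\mu_2^4)$.

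Since $E|\Pi|\le N$, the right side of (4.9) is $o(N)$. Then (4.10) gives $K_h(\rho)\ge-o(N)$, which has two consequences. First, $E|\Pi|=2E\Pi_+-K_h(\rho)=o(N)$ by Lemma 4.2(d). Second, $1+\rho>T^{-2}$ by Lemma 4.2(c), so (4.7) gives $\nu^4=O(M)$.

Returning to (4.9), we get $\mathcal E\le K_h(\rho)+o(N)M$. As $K_h\le\ell$, this contradicts (4.10). ∎

We can now construct the rounding functions. Let $\delta\in(0,1]$ be an absolute constant to be chosen later, and put $\zeta=\delta N/a^2$. By Lemma 4.2(a), $\sqrt N$ tends to zero faster than every power of $1/T$.

**Lemma 4.5.** *Let $\varepsilon$ be small. Let $\mu\in[-1,1]$ and $\theta\in[0,1]$, with $\theta=0$ if $|\mu|\le1/2$. There is a function $f_{\mu,\theta}:\mathbb R\to[-1,1]$ of the form*
$$f_{\mu,\theta}(x)=a\mu(1+2\theta\zeta)+a\sigma\big(1+m(\mu)\zeta\big)x+k(x),\qquad \hat k(0)=\hat k(1)=0,$$
*with the following properties. The constant $c_1\in(0,1)$ is absolute and does not depend on $\delta$.*

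(a) *If $\mu$ is not small, then $\|k\|^2=o(N)$.*

(b) *If $\mu$ is small, then $\|k\|^2\le N(1-c_1m(\mu))$.*

(c) *For an admissible triple with both biases small, $E[k_1(g_1)k_2(g_2)]=E[h(X_1)h(X_2)]+o(N)M$.*

*Proof.* Let $\psi_0$ and $\psi_1$ be the multiples of $(1-|x|)_+$ and $x(1-|x|)_+$ with $\hat\psi_0(0)=\hat\psi_1(1)=1$. Start from $r(\mu+\sigma x)$ if $\mu$ is small, and from $r_T(\mu+\sigma x)$ otherwise. Add the unique combination $\alpha_0\psi_0+\alpha_1\psi_1$ that produces the prescribed coefficients of degrees 0 and 1.

We shall see that $\alpha_0,\alpha_1=o(1)$. The starting function is $o(1)$ on $[-1,1]$, because $r$ and $r_T$ are monotone with norms tending to zero. So the values of $f_{\mu,\theta}$ stay in $[-1,1]$.

*Suppose $\mu$ is not small.* If $\sigma>0$, then
$$\Big(\frac{T-|\mu|}\sigma\Big)^2\ge T^2+T|\mu|(T|\mu|-2)\ge T^2+T/2 .$$
Hence $E\,e(\mu+\sigma g)^2\le C\exp(-T^2/2-T/4)=o(N)$, and this also holds when $\sigma=0$. The numbers $1/T-a=\pi_T/T$ and $a\zeta$ are $o(\sqrt N)$. So the starting function is within $o(\sqrt N)$ of the prescribed affine part. Therefore $\alpha_0$, $\alpha_1$ and $\|k\|$ are all $o(\sqrt N)$, proving (a).

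*Suppose $\mu$ is small.* Put $h_\mu(x)=h(\mu+\sigma x)$. The identities $EH_j(\mu+\sigma g)=\mu^jH_j(1)$ and $H_j'=\sqrt j\,H_{j-1}$ give
$$\hat h_\mu(0)=\sum_{j\ge3}\hat h(j)\mu^jH_j(1),\qquad \hat h_\mu(1)=\sigma\sum_{j\ge3}\hat h(j)\sqrt j\,\mu^{j-1}H_{j-1}(1).$$
Only odd $j$ occur, the numbers $H_j(1)$ are bounded by Cramér's inequality, and $H_2(1)=0$. So the two sums are $O(\sqrt N|\mu|^3)$ and $O(\sqrt N\mu^4)$ respectively. Also $a\zeta m(\mu)=O(NT^5\mu^4)=O(\sqrt N\mu^4)$. Thus $\alpha_1=O(\sqrt N\mu^4)$, and
$$k=h_\mu+\alpha_0\psi_0+z,\qquad \alpha_0=O(\sqrt N|\mu|^3),\qquad \|z\|=O(\sqrt N\mu^4). \tag{4.11}$$

One cross term needs a parity argument. The function $\chi(x)=E[\psi_0(g_1)\mid g_2=x]$ is even, and it is bounded and Lipschitz with absolute constants. The density of $X_2$ relative to the standard Gaussian measure is $\phi=\sum_j\mu_2^jH_j(1)H_j$, so $\|\phi-1\|=O(|\mu_2|)$. Hence $\chi((x-\mu_2)/\sigma_2)\phi(x)$ is within $O(|\mu_2|)$ of $\chi$ in $L^2$. Since $\langle\chi,h\rangle=0$,
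$$E[\psi_0(g_1)h(X_2)]=O(\sqrt N|\mu_2|).$$
The same holds with the indices exchanged. Together with (4.11) and $\|h_\mu\|^2\le N$, this gives
$$E[k_1(g_1)k_2(g_2)]-E[h(X_1)h(X_2)]=O\big(N(\mu_1^4+\mu_2^4)\big)=O(N/T^2)M .$$
This is (c). Applying it to $(\mu,\mu,1)$ and using Lemma 4.4(a) gives (b). ∎

**Theorem 4.6.** *There is an absolute constant $c_0>1/2$ such that the SDP-Algorithm attains $(c,S(c))$ for every $c\in(1/2,c_0]$. Under the UGC, for every such $c$ and every $\eta>0$, it is NP-hard to find a bisection of weight at least $(S(c)+\eta)W$ in graphs with $B\ge c$.*

*Proof.* Let $\Sigma_+$ and $\Sigma_-$ be the sums of $|\mu_i|$ over the vertices with $\mu_i>1/2$ and with $\mu_i<-1/2$ respectively. On these two classes set $\theta_i=\min(\Sigma_+,\Sigma_-)/\Sigma_\pm$, and set $\theta_i=0$ elsewhere. Use $f_i=f_{\mu_i,\theta_i}$. Since $\sum_i\theta_i\mu_i=0$, the means sum to zero. Moreover $\theta_i+\theta_j\ge1$ whenever $\mu_i>1/2$ and $\mu_j<-1/2$.

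We claim that for a suitable $\delta$ and all small $\varepsilon$, every admissible triple satisfies
$$E[f_1(g_1)f_2(g_2)]\le a^2\rho+\ell(\rho). \tag{4.12}$$
Put $\mathcal K=E[k_1(g_1)k_2(g_2)]$. By (2.2), $\theta_i\le m(\mu_i)$ and $\zeta=o(1)$,
$$E[f_1(g_1)f_2(g_2)]=a^2\rho+\mathcal K+\delta N\Delta+o(N)M, \tag{4.13}$$
where
$$\Delta=M(\rho-\mu_1\mu_2)+2(\theta_1+\theta_2)\mu_1\mu_2\le3M .$$

*Case 1: $\rho\ge-3/4$.* Suppose first that $\rho\le0$ or that some bias is not small. Then $\mathcal K\le o(N)$ by Lemmas 4.4(b) and 4.5. On the other hand, $\ell(\rho)\ge N(1-7\beta/4)=(1/8-o(1))N$. Since $M\le2$, we get $\mathcal K\le\ell(\rho)-NM/20$.

Suppose next that $\rho>0$ and both biases are small. The identity $\sigma_1^2\sigma_2^2(1-\tilde\rho^2)=(1-\rho^2)(1-\nu^2)$ gives $1-\tilde\rho^2\ge\frac34(1-\rho)$. Hence $N\tilde\rho^2\le\ell(\rho)$. Using (2.2), Lemma 4.5(b) and $\ell(\rho)\ge N/4$,
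$$\mathcal K\le\tilde\rho^2\|k_1\|\|k_2\|\le\ell(\rho)(1-c_1M/2)\le\ell(\rho)-c_1NM/8 .$$

Choose $\delta=\frac14\min(1/20,\,c_1/8)$. In both situations $\mathcal K+\delta N\Delta\le\ell(\rho)-\delta NM$. So (4.12) follows from (4.13) for small $\varepsilon$.

*Case 2: $\rho<-3/4$.* Here $\mathcal K\le\ell(\rho)+o(N)M$. If both biases are small, this follows from Lemmas 4.4(c) and 4.5(c). Otherwise $M\ge1$, $\mathcal K=o(N)$ and $\ell(\rho)\ge-o(N)$.

It remains to show $\Delta\le-M/4$. By (2.1), $|\mu_1+\mu_2|<1/4$. So if one bias exceeds $1/2$ in absolute value, the two have opposite signs. Thus the second term of $\Delta$ is never positive.

If $\min(|\mu_1|,|\mu_2|)\le1/2$, then $\rho-\mu_1\mu_2\le-1/4$, as required. Otherwise $M=2$ and $\theta_1+\theta_2\ge1$, so
$$\Delta\le2(\rho-\mu_1\mu_2)+2\mu_1\mu_2=2\rho\le-M/4 .$$
Again (4.12) follows from (4.13) for small $\varepsilon$.

All estimates are uniform, so there is $c_0\in(1/2,7/12)$ such that (4.12) holds for every $c\in(1/2,c_0]$. It says that we have a $(u,v)$-rule with
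$$u=(1-\|r\|^2)/2,\qquad v=a^2+\beta N .$$
By Lemma 4.1, $u+vc=(1+\Gamma(r))/2=S(c)$. Lemma 2.2 now gives the first assertion.

For the second, take two disjoint copies of a Max-Cut instance. Using a cut in one copy and its complement in the other gives a bisection. So the value of $B$ for the new graph equals the maximum cut fraction of the old one. By Lemma 4.1, $S$ is 1-Lipschitz on $(1/2,7/12]$, being a maximum of affine functions with slopes in $[0,1]$. Applying (OW) at a point slightly larger than $c$ completes the proof. ∎
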